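# A Direct Convergence Proof for Asynchronous Policy Iteration in Sequential Zero-Sum Games and Minimax Control

Claude

*Autonomous unpublished manuscript*

## Abstract

We give a short proof of the convergence theorem for Bertsekas' asynchronous policy iteration algorithm for abstract minimax problems, with the original assumptions and the full conclusion. The original proof embeds the algorithm in a larger one that operates on Q-factors, and constructs a family of contractions with a common fixed point. We need no embedding and no auxiliary operator. We observe instead that the function each player passes to the opponent lies, at every state, between the results of two ordinary Bellman updates of earlier iterates. Convergence then follows from a single scalar inequality. The same idea gives a geometric error bound for distributed implementations with communication delays.

## 1. Introduction

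This paper aims to simplify the convergence analysis of a policy iteration (PI) algorithm for sequential minimax problems, due to Bertsekas [Ber21]. Two classical methods form the background. The one of Hoffman and Karp [HoK66] converges, but solves a single-player dynamic programming (DP) problem in each policy evaluation. The one of Pollatschek and Avi-Itzhak [PoA69] has cheaper evaluations, but may cycle, as shown by van der Wal [Van78]. The algorithm of [Ber21] keeps the evaluations cheap and converges regardless of the order of its operations. For other remedies, see Winnicki and Srikant [WiS23], and Badger, Huang, and Petrik [BHP25].

We formulate the problem in this section, and review the algorithm and its earlier analysis in Section 2. In Section 3 we prove the main result of [Ber21] (Prop. 4.1 of that paper). Section 4 contains an extension, on which the proof does not depend. The only result that we use without proof is Banach's theorem: a contraction of a nonempty complete metric space into itself has a unique fixed point.

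The framework is that of [Ber21]. A minimizer chooses a control $u\in U(x_1)$ at states $x_1\in X_1$, and a maximizer chooses a control $v\in V(x_2)$ at states $x_2\in X_2$. All these sets are nonempty and otherwise arbitrary. A policy $\mu$ of the minimizer, or $\nu$ of the maximizer, assigns an admissible control to each of that player's states. Given positive weight functions $\xi_i$ on $X_i$, $i=1,2$, let $B(X_i)$ be the Banach space of real-valued functions $J_i$ with

$$\|J_i\|=\sup_{x\in X_i}\frac{|J_i(x)|}{\xi_i(x)}<\infty .$$

A pair $J=(J_1,J_2)$ has norm $\|J\|=\max\{\|J_1\|,\|J_2\|\}$. Inequalities, minima, and maxima of functions are pointwise.

The problem is specified by real-valued mappings $H_1(x_1,u,J_2)$ and $H_2(x_2,v,J_1)$, where $J_i\in B(X_i)$. They define the operators

$$(T_{1,\mu}J_2)(x_1)=H_1\big(x_1,\mu(x_1),J_2\big),\qquad (T_1J_2)(x_1)=\inf_{u\in U(x_1)}H_1(x_1,u,J_2),$$

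$$(T_{2,\nu}J_1)(x_2)=H_2\big(x_2,\nu(x_2),J_1\big),\qquad (T_2J_1)(x_2)=\sup_{v\in V(x_2)}H_2(x_2,v,J_1).$$

As in [Ber21], the infimum and supremum are taken to be attained whenever the algorithm performs a policy improvement. The following is Assumption 4.1 of that paper. It does not include monotonicity of $H_1$ or $H_2$.

> **Assumption 1.1: (Contraction)** There is an $\alpha\in(0,1)$ such that, for every policy pair $(\mu,\nu)$, the operator $(J_1,J_2)\mapsto(T_{1,\mu}J_2,\,T_{2,\nu}J_1)$ maps $B(X_1)\times B(X_2)$ into itself and is a contraction of modulus $\alpha$.

### *Bellman's Equation*

Applying the assumption to two pairs with the same first component, we get

$$T_{1,\mu}J_2'-\alpha\|J_2-J_2'\|\,\xi_1\ \le\ T_{1,\mu}J_2\ \le\ T_{1,\mu}J_2'+\alpha\|J_2-J_2'\|\,\xi_1 .$$

Taking the infimum over $\mu$ gives the same inequalities for $T_1$. If $J_2'$ is any function for which the infimum is attained, then $T_1J_2'=T_{1,\mu}J_2'\in B(X_1)$ for some $\mu$, so these inequalities place every $T_1J_2$ in $B(X_1)$. Thus, for all $\mu$, $J_2$, and $J_2'$,

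$$\|T_{1,\mu}J_2-T_{1,\mu}J_2'\|\le\alpha\|J_2-J_2'\|,\qquad \|T_1J_2-T_1J_2'\|\le\alpha\|J_2-J_2'\|, \tag{1.1}$$

and likewise for $T_{2,\nu}$ and $T_2$. Hence $(J_1,J_2)\mapsto(T_1J_2,T_2J_1)$ is a contraction, and Bellman's equation

$$J_1^*=T_1J_2^*,\qquad J_2^*=T_2J_1^* \tag{1.2}$$

has a unique solution $J^*=(J_1^*,J_2^*)$ in $B(X_1)\times B(X_2)$.

## 2. The PI Algorithm and Relations to Earlier Analyses

The algorithm maintains a policy pair $(\mu^t,\nu^t)$ and two pairs of functions, $J^t=(J_1^t,J_2^t)$ and $V^t=(V_1^t,V_2^t)$, in $B(X_1)\times B(X_2)$. Their initial values are arbitrary. Each player uses the opponent's functions only through the pair $W^t=(W_1^t,W_2^t)$, where

$$W_1^t=\min[V_1^t,J_1^t],\qquad W_2^t=\max[V_2^t,J_2^t].$$

> **Iteration $t$ of the PI Algorithm of [Ber21]**
>
> One of the following operations is executed. Anything that it does not assign keeps its value.
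>
> (a) **Evaluation by the minimizer:** $J_1^{t+1}=T_{1,\mu^t}W_2^t$.
>
> (b) **Improvement by the minimizer:** $J_1^{t+1}=V_1^{t+1}=T_1W_2^t$, and $\mu^{t+1}$ is any policy with $T_{1,\mu^{t+1}}W_2^t=T_1W_2^t$.
>
> (c) **Evaluation by the maximizer:** $J_2^{t+1}=T_{2,\nu^t}W_1^t$.
>
> (d) **Improvement by the maximizer:** $J_2^{t+1}=V_2^{t+1}=T_2W_1^t$, and $\nu^{t+1}$ is any policy with $T_{2,\nu^{t+1}}W_1^t=T_2W_1^t$.

### *The Q-Factor Approach*

The device of safeguarding $J$ with a second function $V$ comes from the single-player algorithms of Bertsekas and Yu [BeY10], [BeY12]; see also [Ber18], Section 2.6.3. The proof in [Ber21] adapts their analysis, and has five steps:

1. Two spaces of Q-factors are introduced, along with a four-component operator $G_{\mu,\nu}$ that acts on quadruples $(V_1,V_2,Q_1,Q_2)$.
2. Each $G_{\mu,\nu}$ is shown to be a contraction.
3. Its fixed point is shown to be the same for all $(\mu,\nu)$.
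4. Asynchronous fixed point theory is applied to the corresponding extended algorithm.
5. The algorithm (a)–(d) is identified with a reduced form of the extended one.

The single-player version of this operator also underlies the on-line analysis of Li and Xie [LiX21]. Brahma et al. [BBD22] extend the minimax algorithm to stochastic and optimistic settings and study its convergence rates. We know that paper only through its description in [WiS23], and we claim no priority for geometric convergence as such.

### *Comparison with Value Iteration*

Our proof dispenses with the Q-factor construction, but two of its ingredients have precedents. For monotone single-player models, Yu and Bertsekas [YuB13], [YuB15] bound the iterates of related algorithms by value iterates. In particular, the counterpart of our upper bound $W_1^t\le V_1^t$ is used in [YuB15], Section 4. Also, the passage from a delayed error inequality to convergence is standard for asynchronous iterations; see Baudet [Bau78], Bertsekas [Ber83], and Bertsekas and Tsitsiklis [BeT89].

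What we add is a two-sided comparison for $W^t$ that involves only one Bellman step. Since no operator is ever applied to the two sides of this comparison, monotonicity is not needed.

## 3. Convergence Analysis of the PI Algorithm

An evaluation with a poor policy can make $J_1^t$ too large, but it cannot make it smaller than a Bellman update would. Values that are too large do not reach the opponent, because $W_1^t$ is capped by $V_1^t$, which is itself a Bellman update. We therefore show first that $W^t$ converges, and then deduce the convergence of $V^t$ and $J^t$.

> **Proposition 3.1: (Convergence)** Under Assumption 1.1, if operations (b) and (d) are each executed infinitely often, then $\|J^t-J^*\|\to0$ and $\|V^t-J^*\|\to0$.

This contains Prop. 4.1 of [Ber21], where all four operations are executed infinitely often.

**Proof:** Let $e_t=\|W^t-J^*\|$, and consider any $t$ before which both players have performed an improvement. Among the iterations before $t$, let $s$ be the last of type (b), and let $r\ge s$ be the last of type (a) or (b). The minimizer's policy has not changed since it was chosen at iteration $s$, so

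$$V_1^t=T_{1,\mu^t}W_2^s=T_1W_2^s,\qquad J_1^t=T_{1,\mu^t}W_2^r\ \ge\ T_1W_2^r. \tag{3.1}$$

It follows that

$$\min\big[T_1W_2^s,\,T_1W_2^r\big]\ \le\ W_1^t\ \le\ T_1W_2^s .$$

By Eqs. (1.1) and (1.2), both $T_1W_2^s$ and $T_1W_2^r$ lie between the two functions $J_1^*\pm\alpha\max\{e_s,e_r\}\,\xi_1$. Hence so does $W_1^t$. For the maximizer, let $s'$ be the last iteration before $t$ of type (d), and $r'$ the last of type (c) or (d). In the same way,

$$T_2W_1^{s'}\ \le\ W_2^t\ \le\ \max\big[T_2W_1^{s'},\,T_2W_1^{r'}\big],$$

so $W_2^t$ lies between $J_2^*\pm\alpha\max\{e_{s'},e_{r'}\}\,\xi_2$. Therefore

$$e_t\le\alpha\max\{e_s,e_r,e_{s'},e_{r'}\}. \tag{3.2}$$

The four indices on the right are less than $t$, so $\{e_t\}$ is bounded, by induction. They tend to infinity with $t$, since (b) and (d) occur infinitely often. Thus Eq. (3.2) yields $\limsup_t e_t\le\alpha\limsup_t e_t<\infty$, and so $e_t\to0$.

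Finally, Eqs. (3.1), (1.1), and (1.2) give

$$\|V_1^t-J_1^*\|\le\alpha e_s\to0,\qquad \|J_1^t-V_1^t\|\le\alpha\|W_2^r-W_2^s\|\le\alpha(e_r+e_s)\to0 .$$

The same bounds hold for the maximizer, with $s',r'$ in place of $s,r$. **Q.E.D.**

The proof places no bound on the dependence of $H_1$ and $H_2$ on the controls. For instance, suppose that each player has one state, $u$ ranges over the reals, $H_1=u^2+\alpha J_2$, and $H_2=0$. Then Assumption 1.1 holds, but the minimizer's optimal Q-factor is unbounded. The argument of [Ber21], which works with bounded Q-factors, needs a small adjustment in such a case, while the preceding proof applies as written.

## 4. Distributed Implementation and Rate of Convergence

We now consider the implementation with state space partitioning and communication delays that is outlined in [Ber21], Section 6. At iteration $t$, each state of either player undergoes an evaluation, an improvement, or no operation. An operation at $x\in X_1$ is (a) or (b), carried out at $x$ only, with $W_2^t$ replaced by the possibly outdated function

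$$\widetilde W_2(y)=W_2^{\tau(t,x,y)}(y),\qquad y\in X_2,$$

where $0\le\tau(t,x,y)\le t$. We say that the operation *uses* the indices $\tau(t,x,y)$, $y\in X_2$. Operations at states of $X_2$ are defined symmetrically.

> **Assumption 4.1: (Information Renewal)** There are integers $0=t_0<t_1<\cdots$ with the following property. For every $k\ge 0$ and every state $x$, there is an improvement at $x$ before iteration $t_{k+1}$ such that it, and all later operations at $x$, use only indices $\tau\ge t_k$.

The assumption holds if the states are divided among finitely many processors, each processor improves all of its states at infinitely many iterations, and the least index used at iteration $t$ tends to infinity with $t$. For the algorithm of Section 2, it says that each player performs an improvement in every interval $[t_k,t_{k+1})$.

> **Proposition 4.1: (Error Bound)** Let Assumptions 1.1 and 4.1 hold, let $J^*\in B(X_1)\times B(X_2)$ solve Eq. (1.2), and let $c=\max\{\|J^0-J^*\|,\|V^0-J^*\|\}$. Then for all $k\ge1$ and $t\ge t_k$,
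>
> $$\|V^t-J^*\|\le\alpha^kc,\qquad \|J^t-J^*\|\le3\alpha^kc. \tag{4.1}$$

The proof combines the idea of Section 3 with an induction over nested sets, in the manner of [Ber83].

**Proof:** Suppose that an operation at $x\in X_1$ uses only indices $\tau$ with $\|W^\tau-J^*\|\le\epsilon$. Then $\|\widetilde W_2-J_2^*\|\le\epsilon$. The number $z$ that the operation computes is at least $(T_1\widetilde W_2)(x)$, with equality for an improvement. So by Eqs. (1.1) and (1.2),

$$\begin{aligned} z&\ge J_1^*(x)-\alpha\epsilon\,\xi_1(x)&&\text{for either type of operation},\\ z&\le J_1^*(x)+\alpha\epsilon\,\xi_1(x)&&\text{for an improvement}.\end{aligned} \tag{4.2}$$

For the maximizer, the corresponding upper bound holds for either type of operation, and the lower bound holds for an improvement.

We claim that for all $k\ge0$ and $t\ge t_k$,

$$\begin{aligned} J_1^*-\alpha^kc\,\xi_1\ &\le\ W_1^t\ \le\ V_1^t\ \le\ J_1^*+\alpha^kc\,\xi_1,\\ J_2^*-\alpha^kc\,\xi_2\ &\le\ V_2^t\ \le\ W_2^t\ \le\ J_2^*+\alpha^kc\,\xi_2 .\end{aligned} \tag{4.3}$$

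We prove the two lines together, writing out only the minimizer's half of each step. The first line amounts to a lower bound on both $J_1^t$ and $V_1^t$, and an upper bound on $V_1^t$ alone.

For $k=0$ we use induction on $t$. The bounds hold at $t=0$ by the definition of $c$. If they hold up to $t$, every number computed at iteration $t$ satisfies Eq. (4.2) with $\epsilon=c$. Since only improvements change $V_1$, the bounds hold at $t+1$.

Now assume the claim for $k$, and let $t\ge t_{k+1}$ and $x\in X_1$. By Assumption 4.1, $V_1^t(x)$ and $J_1^t(x)$ were computed by operations that used only indices $\tau\ge t_k$, and $V_1^t(x)$ was computed by an improvement. Equation (4.2) with $\epsilon=\alpha^kc$ gives the claim for $k+1$.

Moreover, these two numbers are values of the same mapping $H_1\big(x,\mu^t(x),\cdot\big)$ at two functions that are within $\alpha^kc$ of $J_2^*$. Hence, by Eq. (1.1),

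$$|J_1^t(x)-V_1^t(x)|\le2\alpha^{k+1}c\,\xi_1(x),\qquad t\ge t_{k+1},$$

and likewise for the maximizer. Together with Eq. (4.3), this proves Eq. (4.1). **Q.E.D.**

The next example shows that the factor 3 cannot be reduced. It also explains why the proof of Section 3 tracks $W^t$ rather than $J^t$.

**Example 4.1 (Growth of the Error in a Policy Evaluation)**

Let each player have one state, of unit weight, and the two controls $0$ and $1$. Omitting the states from the notation, let

$$H_1(0,J_2)=\alpha J_2,\qquad H_1(1,J_2)=\alpha(2-J_2),\qquad H_2(v,J_1)=-v .$$

Assumption 1.1 holds and $J^*=(0,0)$. Start from $J^0=(0,1)$, $V^0=(0,-1)$, and $\mu^0=\nu^0=1$, so that $c=1$. Execute (b), (c), (a), (d), in this order and without delays.

In (b) we have $W_2^0=1$, so both controls give the value $\alpha$, and we may take $\mu^1=1$. Next, (c) gives $J_2^2=W_2^2=-1$, (a) gives $J_1^3=3\alpha$, and (d) gives $J_2^4=V_2^4=0$. Thus

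$$V^4=(\alpha,0),\qquad J^4=(3\alpha,0),$$

and both bounds of Eq. (4.1) hold with equality for $k=1$ and $t=t_1=4$. When $\alpha>1/3$, the error of $J^4$ exceeds the initial error $c$, although all four operations have been executed. The error of $W^4=(\alpha,0)$, on the other hand, is $\alpha c$.

## 5. Conclusions and Extensions

We have derived the convergence of the minimax PI algorithm of [Ber21] from the scalar inequality (3.2), using only the functions that the algorithm itself computes. The same idea covers state-by-state updates and unbounded delays, and gives an error bound that is within a factor of 3 of the standard bound for asynchronous value iteration.

The proof of Section 3 also applies to the single-player algorithm of [BeY10]: one drops the maximizer and lets the minimizer's operations use $\min[V^t,J^t]$. It does not apply to semicontractive problems, such as stochastic shortest path games with improper policies, since it relies on a modulus $\alpha<1$ that is common to all policies.
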